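\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notations}{Notations}

\newcommand{\X}{\mathcal{X}}
\newcommand{\CX}{\mathcal{C}(\mathcal{X})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\aprior}{\bm{\alpha}_{\mathsf{prior}}}
\newcommand{\apost}{\hat{\bm{\alpha}}_{\mathsf{post}}}
\newcommand{\piE}{\hat{\bm{\pi}}_{\mathrm{E}}}
\newcommand{\piV}{\hat{\bm{\pi}}_{\mathrm{V}}}
\newcommand{\pE}{p_{\mathrm{E}}}

\title{Convergence of Dirichlet Logistic Gaussian Processes:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
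\maketitle

\begin{abstract}
The Dirichlet logistic Gaussian process of Oura and Ito estimates how the performance of a black-box stochastic system is distributed at each input. Their main theorem asserts that, at every input, the estimated mean tends to the truth and the estimated covariance tends to zero. We show that this assertion is false as stated, even for a constant performance distribution, a linear input density and smooth kernels. We then prove a corrected theorem: for fixed kernels or finite hyper-priors, and for any input density of finite entropy, both limits hold almost surely in measure over the input region. The proof applies one midpoint inequality twice. It uses no tests, sieves, covering numbers or earlier consistency theorems. The original pointwise conclusion is also recovered for almost every system drawn from the prior.
\end{abstract}

\section{Introduction}
A safety evaluation of a stochastic system should report how likely poor performance is and how far that report can be trusted. The Dirichlet logistic Gaussian process (\textsf{DLGP}) of Oura and Ito \cite{OI} does both. It divides performance into levels, fits a logistic Gaussian process (LGP) to the inputs observed at each level, and converts the posterior means and standard deviations of these densities into Dirichlet parameters. Its justification is Theorem~1 of \cite{OI}, which asserts convergence at every input.

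The argument in \cite{OI} starts from the weak posterior consistency of LGPs \cite{TG} and infers that the posterior mean and standard deviation of the density converge at each point. This inference is invalid, because the value of a density at a point is neither a weakly continuous nor a bounded functional. We show that the conclusion fails too. \emph{The theorem as printed therefore has no proof, and the short proof given here is of a corrected statement.}

Several methods give consistency in $L^1$ rather than in the weak topology. The usual one builds tests on a sieve of controlled entropy \cite{BSW,GGV}, and it has been applied to LGPs in \cite{TG,VZ08,VZ09}. The closest result is that of van der Vaart and van Zanten \cite[Theorem~3.1]{VZ08}. It combines Borell's inequality, an entropy bound and the testing theorem of \cite{GGV}, and it also gives rates. Other methods use summability of prior masses over a cover \cite{W}, Poincar\'e inequalities for the posterior \cite{DFM}, or sieves selected by the posterior \cite{BW}. For the \textsf{DLGP}, however, $L^1$ consistency is only half of the task, since it does not control the posterior standard deviation of the density.

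We obtain both halves from one inequality. Its proof is Maurey's argument for deriving concentration from the Pr\'ekopa--Leindler inequality \cite{M}, in the form for convex potentials developed by Bobkov and Ledoux \cite{BL}. Our observation is that, for an LGP posterior, the convexity gained at a midpoint controls two distances at once. The likelihood controls the $L^1$ distance between densities, and the prior controls the uniform distance between latent functions. The first gives consistency when combined with Schwartz's lower bound on posterior mass \cite{S}. The second controls the standard deviation.

This paper makes three contributions.
\begin{enumerate}
\item We give a short, complete proof that the \textsf{DLGP} converges in measure, for every conservativeness parameter and without continuity assumptions on the system.
\item We note that Doob's argument \cite{D} gives the original pointwise conclusion for prior-almost every system.
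\item We disprove the original statement, and we show that even convergence in measure can fail under an unrestricted hyper-prior.
\end{enumerate}

Sections~\ref{sec:setup} and~\ref{sec:model} recall the problem and the model. Section~\ref{sec:analysis} contains the convergence proofs. Section~\ref{sec:example} contains the counterexamples, on which those proofs do not depend.

\begin{notations}
$\CX$ is the space of continuous functions on $\X$, with supremum norm $\|\cdot\|$. We write $\|\cdot\|_1$ for the $L^1$ norm and $|\cdot|$ for the Euclidean norm of a vector or matrix. Unmarked integrals are Lebesgue integrals.
\end{notations}

\section{Problem setup}\label{sec:setup}
Let $\X\subset\R^d$ be a compact input region of positive Lebesgue measure. We observe i.i.d.\ pairs $(x_i,y_i)$, $i\le N$, where the input $x_i$ has density $p>0$ and $y_i$ is the resulting trajectory. A robustness degree $\rho$ and a partition of $\R$ into intervals $L_1,\dots,L_m$ assign a level to each pair. Let $N_l$ be the number of pairs of level $l$, and put
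\[
\pi_l(x)=\Pr(\rho(y)\in L_l\mid x),\qquad
w_l=\int\pi_l\,p,\qquad
p(x|l)=\frac{\pi_l(x)p(x)}{w_l}\quad\text{if }w_l>0.
\]

\begin{problem}
Determine in what sense the \textsf{DLGP} recovers $\bm\pi=(\pi_1,\dots,\pi_m)$ as $N\to\infty$.
\end{problem}

\begin{remark}
Changing the system at a single input does not change the law of the data. Hence no estimator recovers every measurable $\bm\pi$ at every point. Section~\ref{sec:example} shows that, for the \textsf{DLGP}, assuming smoothness does not remove the difficulty.
\end{remark}

\section{Dirichlet Logistic Gaussian Process}\label{sec:model}
\subsection{The Model}
For $f\in\CX$, let $p_f=e^f/\int e^f$. The LGP prior for level $l$ draws a hyper-parameter $\theta\sim H$ and then a centered Gaussian process $f$ with kernel $g_l(\cdot,\cdot|\theta)$. A fixed kernel corresponds to a point mass $H$. If $\Pi$ is the law of $f$, the posterior given $n$ inputs is
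\[
Q(\mathrm{d}f)\propto\prod_{i=1}^n p_f(x_i)\,\Pi(\mathrm{d}f).
\]
Let $\pE(x|l)$ and $p_\sigma(x|l)$ be the posterior mean and standard deviation of $p_f(x)$ given the inputs of level $l$. For a conservativeness parameter $\lambda\ge0$, set
\[
\hat\alpha_l(x)=N_l\max\{\pE(x|l)-\lambda p_\sigma(x|l),\,0\},\qquad
\apost(x)=\hat{\bm\alpha}(x)+\aprior .
\]
If $a_0$ denotes the sum of the entries of $\apost$, the Dirichlet mean and covariance are
\begin{equation}\label{eq:moments}
\piE=\frac{\apost}{a_0},\qquad
\piV=\frac{\operatorname{diag}(\piE)-\piE\piE^{\top}}{a_0+1}.
\end{equation}
To allow every $\aprior\in\R^m$, as \cite{OI} does, we take \eqref{eq:moments} as the definition, with value zero where a denominator vanishes.

The assumptions of \cite{OI} on a kernel $g$ on $\R^d$ are the following.
\begin{description}
\item[(A1)] $v\le g(x,x)\le u$ for some $u,v>0$.
\item[(A2)] $[g(x,x)+g(x',x')-2g(x,x')]^{1/2}\le C|x-x'|^q$ for some $C,q>0$.
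\item[(A3)] Gram matrices of $g$ at distinct points are nonsingular.
\item[(A4)] The linear combinations of the functions $g(x,\cdot)$, $x\in\X$, are dense in $\CX$.
\end{description}
In the presence of a hyper-prior, we require these for each $\theta$ in the support of $H$. (In \cite{OI}, the hyper-parameter in (A4) may vary with the function being approximated.)

\subsection{Basic Properties}
Two elementary properties of $f\mapsto p_f$ are used. The first is immediate:
\begin{equation}\label{eq:lip}
\|\log p_f-\log p_{f'}\|\le2\|f-f'\|.
\end{equation}
The second is that, with $r=\int\sqrt{p_fp_{f'}}$,
\begin{equation}\label{eq:mid}
\sqrt{p_f\,p_{f'}}=r\,p_{(f+f')/2},\qquad
r\le\exp\bigl(-\|p_f-p_{f'}\|_1^2/8\bigr).
\end{equation}
Both sides of the identity are multiples of $e^{(f+f')/2}$ with integral $r$. The bound follows from the Cauchy--Schwarz inequality, which gives $\|p_f-p_{f'}\|_1^2\le(2-2r)(2+2r)$.

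We also use three textbook facts about a centered Gaussian process with a fixed kernel \cite{B}. Under (A2), it has a version in $\CX$. This version satisfies $\E e^{c\|f\|}<\infty$ for every $c$ (Fernique's theorem). The support of its law is the closed span of the functions $g(x,\cdot)$, so under (A4) every open ball of $\CX$ has positive probability.

\section{Theoretical Analysis of the Estimator}\label{sec:analysis}
We first restate the assertion of \cite{OI} and then give the correction.

\begin{claim}[{\cite[Theorem~1]{OI}}; disproved in Section~\ref{sec:example}]
Under (A1)--(A4), for every $x\in\X$, $\aprior\in\R^m$ and $\lambda\ge0$, almost surely $\piE(x)\to\bm\pi(x)$ and $\piV(x)\to\bm0$.
\end{claim}

\begin{theorem}\label{thm:main}
Suppose that $H$ has finite support, that the kernels satisfy (A1), (A2) and (A4), and that $\int p\log p<\infty$. Then, almost surely, for all $\aprior\in\R^m$ and $\lambda\ge0$,
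\[
\piE\to\bm\pi\quad\text{and}\quad\piV\to\bm0\qquad\text{in measure on }\X .
\]
If the entries of $\aprior$ are positive, then moreover
\[
\int\bigl(|\piE(x)-\bm\pi(x)|+|\piV(x)|\bigr)\,p(x)\dd x\to0 .
\]
\end{theorem}

The entropy condition holds whenever $p$ is bounded. The function $\bm\pi$ need only be measurable, and its entries may vanish.

The tool is the Pr\'ekopa--Leindler inequality (see \cite[(1.1)]{BL}): if $a,b,c$ are nonnegative measurable functions on $\R^k$ with $\sqrt{a(z)b(z')}\le c\bigl(\frac{z+z'}2\bigr)$ for all $z,z'$, then $\int a\int b\le(\int c)^2$. It yields the following bound, which holds for arbitrary data.

\begin{lemma}\label{lem:conc}
Let $\Pi$ be a centered Gaussian law on $\CX$ with $g(x,x)\le u$, and let $Q$ be the posterior given $x_1,\dots,x_n$. Define
\[
\delta(f,f')^2=\|f-f'\|^2/u+n\,\|p_f-p_{f'}\|_1^2 .
\]
If $|F(f)-F(f')|\le L\,\delta(f,f')$ for all $f,f'\in\CX$, then
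\[
\E_Qe^{F}\;\E_Qe^{-F}\le e^{L^2}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\Pi$ is the law of $f_z=\sum_{j\le k}z_j\phi_j$, with $z$ standard normal in $\R^k$. Then $\sum_j\phi_j(x)^2\le u$, so $\|f_z-f_{z'}\|^2\le u|z-z'|^2$. The posterior density of $z$ is proportional to $s(z)=e^{-|z|^2/2}\prod_ip_{f_z}(x_i)$. Write $\delta=\delta(f_z,f_{z'})$. The parallelogram law and \eqref{eq:mid} give
\[
\sqrt{s(z)s(z')}
=e^{-|z-z'|^2/8}\,r^n\,s\Bigl(\frac{z+z'}2\Bigr)
\le e^{-\delta^2/8}\,s\Bigl(\frac{z+z'}2\Bigr).
\]
Since $L\delta/2-\delta^2/8\le L^2/2$, the Pr\'ekopa--Leindler inequality applies to $a=e^Fs$, $b=e^{-F}s$ and $c=e^{L^2/2}s$. This is the assertion.

In general, replace $f$ by $\sum_jf(t_j)\chi_j$, where $(\chi_j)$ is a finite continuous partition of unity on $\X$ and $t_j$ lies in the support of $\chi_j$. This process has the form above, variance at most $u$, and norm at most $\|f\|$. It tends uniformly to $f$ as the supports shrink. The likelihood and $e^{\pm F}$ are continuous and grow at most exponentially in $\|f\|$, so the inequality passes to the limit by dominated convergence.
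\end{proof}

The next lemma replaces Lemma~1 of \cite{OI}.

\begin{lemma}\label{lem:lgp}
Let $\Pi$ be an LGP prior as in Theorem~\ref{thm:main}, and let $x_1,x_2,\dots$ be i.i.d.\ from a density $p^*$ with $\int p^*\log p^*<\infty$. Put
\[
\Delta_j(x)=\bigl(\E_Q|p_f(x)-p^*(x)|^j\bigr)^{1/j}.
\]
Then $\int\Delta_2\to0$ almost surely as $n\to\infty$.
\end{lemma}

\begin{proof}
The posterior is a mixture of the finitely many posteriors with $\theta$ fixed, so $\Delta_2$ is at most the sum of theirs. We may therefore fix the kernel.

\emph{First moment.} Let $D(f)=\|p_f-p^*\|_1$, so that $\int\Delta_1=\E_QD$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^2$. Choose $h\in\CX$ with $\int p^*\log(p^*/p_h)<\eta$ and $D(h)<\eta$. Such an $h$ exists by dominated convergence: truncate $\log p^*$ to $[-M,M]$ with $M$ large, and approximate the result boundedly and almost everywhere by continuous functions.

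The ball $B=\{\|f-h\|<\eta\}$ has $\Pi(B)>0$. On $B$ we have $p_f\ge e^{-2\eta}p_h$ by \eqref{eq:lip}, and hence $D\le\eta+2(1-e^{-2\eta})\le5\eta$. Let $R_n(f)=\prod_{i\le n}p_f(x_i)/p^*(x_i)$. Almost surely, for all large $n$,
\[
\inf_BR_n\ge e^{-2\eta n}R_n(h)\ge e^{-3\eta n},\qquad
\int R_n\dd\Pi\le e^{\eta n}.
\]
The first bound uses the law of large numbers. The second follows from Markov's inequality and the Borel--Cantelli lemma, since the integral has mean at most $1$. Thus $Q(B)\ge\Pi(B)e^{-4\eta n}$, and so $\E_Qe^{-\varepsilon nD}\ge\Pi(B)e^{-9\eta n}$.

Apply Lemma~\ref{lem:conc} to $F=\varepsilon nD$, with $L=\varepsilon\sqrt n$. By Jensen's inequality,
\[
e^{\varepsilon n\E_QD}\le\E_Qe^{\varepsilon nD}\le e^{10\varepsilon^2n}/\Pi(B).
\]
Hence $\limsup_n\E_QD\le10\varepsilon$. Letting $\varepsilon\to0$ along a sequence gives $\int\Delta_1\to0$ almost surely.

\emph{Second moment.} Apply Lemma~\ref{lem:conc} to $F=3\log p_f(x)$, with $L=6\sqrt u$ by \eqref{eq:lip}. Using Jensen's inequality again,
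\[
\E_Q\,p_f(x)^3\le\frac{e^{36u}}{\E_Q\,p_f(x)^{-3}}\le e^{36u}\bigl(\E_Q\,p_f(x)\bigr)^3 .
\]
So $\Delta_3\le e^{12u}\,\E_Qp_f+p^*$, and $\int\Delta_3\le e^{12u}+1$. By H\"older's inequality,
\[
\int\Delta_2\le\int\Delta_1^{1/4}\Delta_3^{3/4}
\le\Bigl(\int\Delta_1\Bigr)^{1/4}(e^{12u}+1)^{3/4}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $w_l=0$, then $N_l=0$ almost surely and $\pi_lp=0$ almost everywhere. If $w_l>0$, then $N_l/N\to w_l$, and the successive inputs of level $l$ are i.i.d.\ from $p(\cdot|l)$. Since $p(\cdot|l)\le p/w_l$, Lemma~\ref{lem:lgp} applies to this density. Here $\Delta_2^2=(\pE(\cdot|l)-p(\cdot|l))^2+p_\sigma(\cdot|l)^2$, so
\[
|\hat\alpha_l/N_l-p(\cdot|l)|\le(1+\lambda)\Delta_2 .
\]
Therefore, on one event of probability one, $\apost/N\to p\,\bm\pi$ in $L^1$ for all $\lambda$ and $\aprior$.

On that event, every subsequence has a further subsequence along which the convergence holds almost everywhere. Along it $a_0/N\to p>0$, and \eqref{eq:moments} gives $\piE\to\bm\pi$ and $\piV\to\bm0$ almost everywhere. This proves convergence in measure. For positive $\aprior$, both moments are bounded, and the last assertion follows by dominated convergence.
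\end{proof}

\begin{remark}
The proof works with any finite Borel measure in place of Lebesgue measure. For a finite input set with counting measure, it gives convergence at every input.
\end{remark}

On a continuum, the pointwise conclusion survives outside a prior-null set of systems. This is an application of Doob's argument \cite{D}, and it does not need $H$ to be finite.

\begin{proposition}\label{prop:doob}
Suppose that every nonempty relatively open subset of $\X$ has positive measure, and that the priors $\Pi_l$ on $\CX$ satisfy $\int\|p_f\|^2\dd\Pi_l<\infty$, as those of Theorem~\ref{thm:main} do. Fix positive $w_1,\dots,w_m$ with sum $1$. For $\bigotimes_l\Pi_l$-almost every $(f_1,\dots,f_m)$, a system with $\pi_lp=w_lp_{f_l}$ has the following property. Almost surely, for all $\aprior$ and $\lambda$, we have $\piE\to\bm\pi$ and $\piV\to\bm0$ uniformly on $\X$.
\end{proposition}

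\begin{proof}
Draw $f\sim\Pi_l$ and then an i.i.d.\ sequence from $p_f$. The sequence determines the mass of each ball by the law of large numbers, and hence determines $p_f$ measurably, by shrinking the balls. Conditional expectations of a Bochner integrable variable along an increasing filtration converge almost surely in norm. Applied in $\CX$, this gives $\E_Qp_f^{\,j}\to p_f^{\,j}$ uniformly for $j=1,2$. By Fubini's theorem, for almost every $f_l$, almost surely $\pE(\cdot|l)\to p_{f_l}$ and $p_\sigma(\cdot|l)\to0$ uniformly. Thus $\apost/N\to p\,\bm\pi$ uniformly. Since $\min p>0$, the result follows from \eqref{eq:moments}.
\end{proof}

\section{Examples}\label{sec:example}
\subsection{Setup}
Take $\X=[0,1]$, $m=2$, $\bm\pi\equiv(\frac12,\frac12)$ and $\aprior=(1,1)$. The level is thus a fair coin independent of the input. Both examples use the classical gliding hump method, in which successive parts of the prior act at widely separated sample sizes. The second is related in spirit to the inconsistency examples in \cite{BSW,L}.

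\subsection{Results}
The first example disproves the Claim. It satisfies every hypothesis of Theorem~\ref{thm:main}, so that theorem cannot be strengthened to convergence at every point.

\begin{proposition}\label{prop:point}
Let $p(x)=\frac23(1+x)$ and $\lambda=0$. There are fixed $C^\infty$ kernels $g_1,g_2$ satisfying (A1)--(A4), and sample sizes $n_k\to\infty$, such that almost surely $\hat\pi_{\mathrm E,1}(\frac12)>\frac23$ at $N=n_k$ for all large $k$.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the space of polynomials vanishing at $0$. Put $h(x)=\log(1+x)$, so that $p=p_h$, and note that $p(\frac12)=1$. By \eqref{eq:mid}, the function $K(f)=\int p\log(p/p_f)$ is convex, and it is strictly convex on $\mathcal P$.

\emph{Step 1. Each finite-dimensional $V\subset\mathcal P$ lies in finite-dimensional spaces $V^+,V^-\subset\mathcal P$ on which $K$ has a minimizer $\psi^*$, with $p_{\psi^*}(\frac12)>2$ and $p_{\psi^*}(\frac12)<\frac12$, respectively.}

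Choose $h_j\in\mathcal P$ tending uniformly to $h$, and let $\varphi_j=h_j\pm(4x(1-x))^j$. Then $\varphi_j\to h$ boundedly away from the point $\frac12$, while $\varphi_j(\frac12)\to h(\frac12)\pm1$. The convex functions $(\psi,c)\mapsto K(\psi+c\varphi_j)$ on $V\times\R$ converge pointwise, and hence locally uniformly, to $K(\psi+ch)$. Since $h$ is not a polynomial, this limit has the unique minimizer $(0,1)$. On any fixed sphere about $(0,1)$, the $j$-th function eventually exceeds its value at the center. So, for large $j$, it has a minimizer $(\psi_j,c_j)$, and $(\psi_j,c_j)\to(0,1)$. It follows that $p_{\psi_j+c_j\varphi_j}(\frac12)\to e^{\pm1}$. Take $V^\pm=V+\R\varphi_j$ with $j$ large.

\emph{Step 2. Under a nondegenerate Gaussian prior on $V^\pm$ and sampling from $p$, the posterior mean of $p_\psi(\frac12)$ tends almost surely to $p_{\psi^*}(\frac12)$.}

Fix $\eta>0$. By strict convexity, there is $c>0$ with $K(\psi)-K(\psi^*)\ge c\|\psi-\psi^*\|$ whenever $\|\psi-\psi^*\|\ge\eta$. By the law of large numbers, applied to a basis, the log likelihood ratio of $\psi$ to $\psi^*$ is
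\[
-n\bigl(K(\psi)-K(\psi^*)\bigr)+o(n)\,\|\psi-\psi^*\|,
\]
uniformly in $\psi$. Outside the $\eta$-ball about $\psi^*$, the ratio is thus eventually at most $e^{-c\eta n/2}$. On the ball of radius $c\eta/8$, it is at least $e^{-c\eta n/4}$ by \eqref{eq:lip}. Since $p_\psi(\frac12)$ is prior integrable, the complement of the $\eta$-ball contributes $o(1)$ to both the posterior mass and the posterior mean. Now let $\eta\to0$.

\emph{Step 3. The priors.}
Starting from $V_{l,0}=\{0\}$, define
\[
V_{1,k}=(V_{1,k-1}+\R x^k)^+,\qquad V_{2,k}=(V_{2,k-1}+\R x^k)^- .
\]
Choose a basis $\mathcal B_{l,k}$ of $V_{l,k}$ whose $C^k[-1,2]$ norms have sum at most $2^{-k}$. With independent standard normal coefficients $\xi,\xi_{k,b}$, set
\[
f_l=\xi+\sum_{k\ge1}\sigma_k\sum_{b\in\mathcal B_{l,k}}\xi_{k,b}\,b,
\qquad
S_l=\sum_{k\ge1}\sum_{b\in\mathcal B_{l,k}}|\xi_{k,b}|\,\|b\|,
\]
where $1=\sigma_1\ge\sigma_2\ge\dots>0$ are chosen below. By Jensen's inequality, $S_l$ has all exponential moments. The constant $\xi$ does not affect $p_{f_l}$.

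Suppose that $\sigma_1,\dots,\sigma_k$ are fixed. Cut off after the $k$-th term, the series for $f_l-\xi$ is a nondegenerate Gaussian on $V_{l,k}$. For these truncated priors, Steps 1 and 2 and $N_l/N\to\frac12$ show that $\hat\pi_{\mathrm E,1}(\frac12)$ has an almost sure limit above $\frac45$. Choose $n_k>n_{k-1}$ so that it exceeds $\frac34$ at $N=n_k$ with probability at least $1-2^{-k}$.

Each posterior mean is a ratio of two prior integrals. By \eqref{eq:lip}, restoring the omitted terms multiplies their integrands by factors between $\exp(\pm2(n_k+1)\sigma_{k+1}S_l)$. For each data set, dominated convergence shows that the effect vanishes as $\sigma_{k+1}\to0$, uniformly in the later choices. We can therefore fix $\sigma_{k+1}$ so that, for the full priors, $\hat\pi_{\mathrm E,1}(\frac12)>\frac23$ at $N=n_k$ with probability at least $1-2^{1-k}$. The Borel--Cantelli lemma gives the stated behavior.

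\emph{Step 4. The kernels.}
Let $\tau:\R\to(-1,2)$ be a smooth Lipschitz injection that is the identity on $[0,1]$. The covariance of $f_l$ extends to $\R$ as
\[
g_l(x,x')=1+\sum_k\sigma_k^2\sum_{b\in\mathcal B_{l,k}}b(\tau(x))\,b(\tau(x')).
\]
The scaling of the bases gives smoothness, (A1), and (A2) with $q=1$. If a compactly supported signed measure $\nu$ has $\iint g_l\dd\nu\dd\nu=0$, then it annihilates all polynomials in $\tau$, so $\nu=0$ by the Stone--Weierstrass theorem. Finitely supported $\nu$ give (A3), and the Hahn--Banach theorem gives (A4).
\end{proof}

The second example shows that Theorem~\ref{thm:main} needs some restriction on $H$, and that the covariance part of the Claim also fails. It uses the Gaussian kernels $g(x,x'|\theta)=e^{-\theta(x-x')^2}$, $\theta>0$. Each satisfies (A1)--(A4). The constant in (A2) depends on $\theta$, as it does in the experiment of \cite{OI}.

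\begin{proposition}\label{prop:hyper}
Let $p\equiv1$ and $\lambda=1$, and let $x$ be uniform and independent of the data. There are a hyper-prior $H=\sum_{k\ge1}2^{-k}\delta_{\theta_k}$ and sample sizes $n_k\to\infty$ such that $\hat\pi_{\mathrm V,11}(x)=\frac1{12}$ at $N=n_k$ with probability tending to one.
\end{proposition}

\begin{proof}
For the inputs $x_1,\dots,x_n$ of one level and $j=0,1,2$, put
\[
I_j(\theta)=\int p_f(x)^j\prod_{i\le n}p_f(x_i)\,\Pi_\theta(\mathrm df),
\qquad c_j=e^{j(j-1)/2}.
\]

For fixed $\theta$, we have $I_j(\theta)\to0$ almost surely as $n\to\infty$. Indeed, given $x$, it is the density of the first $n$ coordinates under a mixture, of finite total mass, of non-uniform i.i.d.\ laws. By the Glivenko--Cantelli theorem, this mixture is singular to the uniform i.i.d.\ law, so its density martingale tends to zero.

For fixed distinct points $x,x_1,\dots,x_n$, we have $I_j(\theta)\to c_j$ as $\theta\to\infty$. Indeed, the values of $f$ at these points converge in law to independent standard normals. The integral $\int e^f$ has mean $e^{1/2}$ and variance $e\iint(e^{g}-1)\to0$. Uniform integrability follows from Jensen's bound $p_f(t)\le\exp(f(t)-\int f)$, whose exponent is a centered Gaussian of variance at most $4$.

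Given $\theta_1,\dots,\theta_{k-1}$, use the first limit to choose $n_k>n_{k-1}$ and then the second to choose $\theta_k>\theta_{k-1}$, as follows. At $N=n_k$, with probability at least $1-1/k$, both levels satisfy
\[
\sum_{i<k}2^{-i}I_j(\theta_i)\le\frac{2^{-k}}k,\qquad
\sup_{\theta\ge\theta_k}|I_j(\theta)-c_j|\le\frac1k\qquad(j=0,1,2).
\]
Then $2^{k-1}\int I_j\dd H\to c_j$ in probability. Hence $\pE(x|l)\to1$ and $p_\sigma(x|l)\to\sqrt{e-1}>1$ in probability. With probability tending to one, both pseudo-counts vanish and $\apost(x)=(1,1)$. The corresponding variance is $\frac1{12}$.
\end{proof}

\section{Conclusion}
The convergence of the \textsf{DLGP} at every input, asserted in \cite{OI}, does not hold under the stated assumptions. For finite hyper-priors and input densities of finite entropy, convergence holds almost surely in measure, and a single midpoint inequality controls both the posterior mean and the posterior standard deviation. Convergence is uniform for prior-almost every system.

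Two questions are not settled here. The first is which infinite hyper-priors are admissible in Theorem~\ref{thm:main}; the half-normal hyper-priors in the experiment of \cite{OI} are covered neither by that theorem nor by our counterexamples. The second is whether the theorem can be sharpened, by removing the entropy condition or by obtaining convergence at almost every input.

\end{document}
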